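# Why One Bit of Memory Retains So Little About a Bernoulli Sequence

Claude

*Autonomous unpublished manuscript*

Abstract—**A single bit of memory is updated, by time dependent and possibly random rules, as it reads $n$ symmetric Bernoulli inputs. Venkatesh and Franklin proved that the maximin covariance and the maximum average covariance between the final bit and the inputs both lie in $[1/n,2/n)$, and that the maximin mutual information is $\Omega(1/n^2)$. A short, self-contained proof of these results is given. The upper bound, with its constant and its strictness, comes from a triangle inequality on four numbers. No individual covariance is computed for it, and the update rules are neither classified nor derandomized. The same four numbers also give the exact value of the maximum average covariance.**

Index Terms—**Bernoulli sequence, memory, covariance, mutual information, branching programs.**

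## I. A Problem of Komlós

How well can one bit be correlated with every term of a random sequence that it sees only once? This question of J. Komlós was answered, up to a factor of two, by Venkatesh and Franklin [1].

To state it formally, let the inputs $X_1,X_2,\dots$ be uniform on $\{-1,1\}$. The memory starts in any state $M_1\in\{-1,1\}$ and evolves by
$$M_{k+1}=f_k(M_k,X_k),$$
where each $f_k\colon\{-1,1\}^2\to\{-1,1\}$ may be random. The initial state, the inputs, and the rules are all mutually independent. The quantities of interest are
$$I_n=\max_{f_1,\dots,f_n}\ \min_{1\le k\le n}E(M_{n+1}X_k),$$
$$J_n=\max_{f_1,\dots,f_n}\ \min_{1\le k\le n}I(M_{n+1};X_k),$$
$$K_n=\max_{f_1,\dots,f_n}\ \frac1n\sum_{k=1}^nE(M_{n+1}X_k),$$
with mutual information measured in bits. The maxima exist because each objective is continuous in the $4n$ transition probabilities. We prove the main results of [1] (Theorems 1–3 there) in the form
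$$\frac1n\le I_n\le K_n<\frac2n,\qquad J_n\ge\frac1{2n^2\ln2}\qquad(n\ge1).$$
We also recover the supplements in [1] on absolute covariances and on monotone symmetric rules.

The difficulty lies in the upper bound. In [1], a double induction gives a product formula for each covariance. The factors are normalized and compared in two cases, an auxiliary maximin problem is solved, and strictness is checked separately. A convexity argument of A. Barron, also in [1], replaces the auxiliary problem by an induction on a sum, but it still needs the product formula and the comparison. The estimate $K_n=\Theta(1/n)$ is due to Komlós, Rejtő, and Tusnády [2]. We know their work only through [1], which describes it as an induction with conditioning on the inputs, so we cannot compare details.

Related bounds appear in the study of Boolean functions. A deterministic one-bit memory is a read-once branching program of width two, and the covariances are its first-level Fourier coefficients. Steinke, Vadhan, and Wan [3, Theorem 1.5] bound their absolute sum by $O(\log n)^{w-2}$ for width $w$, after putting the program in a normal form. Klotz, Heckel, and Schober [4] give a tight bound, below $4/3$, on the average sensitivity of nested canalizing functions, which are cascades of AND and OR gates. To reach the present problem from there, one must remove the randomness, deal with the other gates, and compare covariance with sensitivity.

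The proof below needs neither product formulas nor reductions. Like Barron, we follow a sum by induction, but ours is the covariance of the memory with the running sum of the inputs. We bound it by splitting the sample space into cells and taking absolute values, a familiar device used in [1, Theorem 4] and, for decision trees, in [5]. The induction closes because *a variable of mean zero has opposite integrals over the two states of a bit*. None of the cited results is assumed.

Section II contains the whole proof. Section III records some by-products on which it does not depend.

## II. Information Bounds

### A. A Single Update

Fix any update rules and any signs $\epsilon_1,\epsilon_2,\dots\in\{-1,1\}$. Put
$$S_k=\sum_{j=1}^k\epsilon_jX_j,\qquad c_k=E(M_{k+1}S_k),$$
so that $S_0=c_0=0$. We write $E(Y;A)$ for $E(Y\mathbf 1_A)$.

*Assertion 1:* For every $k\ge1$,
$$|c_k|\le\sum_{m=\pm1}\max\left\{\frac{|c_{k-1}|}2,\ P\{M_k=m\}\right\}.\tag{1}$$

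*Proof:* The indicator of $\{M_k=m\}$ is $(1+mM_k)/2$, and $ES_{k-1}=0$. Hence $E(S_{k-1};M_k=m)=mc_{k-1}/2$. As $X_k$ is a fair sign independent of $(M_k,S_{k-1})$,
$$E(S_k;\,M_k=m,\,X_k=x)=\frac12\left(\frac{mc_{k-1}}2+\epsilon_kx\,P\{M_k=m\}\right).\tag{2}$$
Since $f_k$ is independent of $(M_k,X_k,S_k)$, the covariance $c_k$ is the sum of the four numbers (2), each multiplied by $Ef_k(m,x)\in[-1,1]$. So $|c_k|$ is at most the sum of their absolute values. Summing over $x$ by the identity $\frac12(|a+b|+|a-b|)=\max\{|a|,|b|\}$ gives (1). □

### B. Maximin and Average Covariance

The lower bounds come from the harmonic rule of [1]. We describe it as reservoir sampling with a reservoir of size one (see [6]).

*Example—Harmonic Updates:* At epoch $k$, overwrite the memory by $X_k$ with probability $1/k$, and otherwise leave it alone. Then $M_{n+1}=X_T$, where the epoch $T$ of the last overwrite is independent of the inputs. Therefore
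$$E(M_{n+1}X_k)=P\{T=k\}=\frac1k\prod_{j=k+1}^n\frac{j-1}j=\frac1n\qquad(1\le k\le n).$$

*Theorem 1:* For all $n\ge1$,
$$\frac1n\le I_n\le K_n<\frac2n.$$
The same holds if the covariances defining $I_n$ and $K_n$ are replaced by their absolute values.

*Proof:* The example gives the first inequality, and a minimum never exceeds an average.

If $|c_{k-1}|<2$, then both terms on the right of (1) are at most $1$, and the term of a state with probability at most $1/2$ is less than $1$. Thus $|c_k|<2$. Since $c_0=0$, induction gives $|c_n|<2$. Taking $\epsilon_k$ to be the sign of $E(M_{n+1}X_k)$, or either sign if this is zero, we obtain
$$\sum_{k=1}^n|E(M_{n+1}X_k)|=c_n<2.\qquad\square$$

### C. Maximin Mutual Information

*Theorem 2:* For all $n\ge1$,
$$J_n\ge\frac1{2n^2\ln2}.$$

*Proof:* Two fair signs with covariance $t$ take the values $(m,x)$ with probability $(1+tmx)/4$. Their mutual information is therefore
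$$G(t)=\frac{(1+t)\ln(1+t)+(1-t)\ln(1-t)}{2\ln2}=\frac1{\ln2}\sum_{r=1}^\infty\frac{t^{2r}}{2r(2r-1)}.\tag{3}$$
Under harmonic updates, $M_{n+1}=X_T$ is a fair sign having covariance $1/n$ with each of $X_1,\dots,X_n$. Hence $J_n\ge G(1/n)$, and the first term of the series gives the result. □

*Remark:* Suppose that every $M_k$ is a fair sign. Then (1) reads $|c_k|\le\max\{|c_{k-1}|,1\}$. So the absolute covariances sum to at most $1$, and one of them is at most $1/n$. By (3), $G$ is even and increases with $|t|$. Harmonic updates are thus optimal among all such rules, with maximin covariance exactly $1/n$ and maximin information
$$G(1/n)=\frac1{2n^2\ln2}+O(n^{-4}).$$
This covers the monotone symmetric rules of [1], which start from a fair bit and overwrite it by $X_k$ with some probability $p_k$.

## III. Related Issues

A second use of (2) gives the best constant in the bound on $K_n$. Let
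$$b_n=\frac43\left(1-4^{-\lceil n/2\rceil}\right).$$
This sequence is nondecreasing, with $b_0=0$, $b_1=1$, and $b_{n+2}=1+b_n/4$. The constant $4/3$ and the extremal cascades are known from the sensitivity problem [4]. What follows is a direct derivation for arbitrary random rules.

*Theorem 3:* For all $n\ge1$ we have $K_n=b_n/n$, with or without absolute values. In particular, $I_n<4/(3n)$.

*Proof:* Define
$$d_k=\max_{s,m\in\{-1,1\}}E(1+sS_k;\,M_{k+1}=m)=\frac{|c_k|}2+\max_mP\{M_{k+1}=m\}.$$
Expanding the two maxima in (1) gives
$$|c_k|\le\max\{|c_{k-1}|,\ d_{k-1},\ 1\}.\tag{4}$$

Now fix $s$ and put $a=|c_{k-1}|/4$. By (2), the four numbers $E(1+sS_k;\,M_k=m,\,X_k=x)$ are, in some order,
$$a,\qquad a+p,\qquad -a,\qquad 1-p-a,$$
where $p$ is the probability of one of the states of $M_k$. The integral of $1+sS_k$ over a state of $M_{k+1}$ is a combination of these numbers with weights in $[0,1]$. It is therefore at most the sum of their positive parts, which is $\max\{2a+p,\,1+a\}$. Hence
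$$d_k\le\max\{d_{k-1},\ 1+|c_{k-1}|/4\}.\tag{5}$$
Starting from $c_0=0$ and $d_0\le1$, induction with (4) and (5) yields $|c_k|\le b_k$ and $d_k\le b_{k+1}$. As the signs $\epsilon_j$ are arbitrary, this proves the upper bound.

For equality, take all $\epsilon_j=1$ and consider the pair of updates
$$M_{k+2}=\min\{M_{k+1},X_{k+1}\},\qquad M_{k+3}=\max\{M_{k+2},X_{k+2}\}.$$
Each update halves all earlier covariances. With $q=P\{M_{k+1}=1\}$, the covariances of $M_{k+3}$ with $X_{k+1}$ and $X_{k+2}$ are $q/2$ and $1-q/2$. Thus $c_{k+2}=1+c_k/4$. Repeat this pair, starting from $c_0=0$ if $n$ is even, and from $M_2=X_1$, $c_1=1$ if $n$ is odd. The result is $c_n=b_n$. □

We do not determine $I_n$ exactly, but the value $1/n$ conjectured in [1] is too small. Replacing $f_k(m,x)$ by $f_k(m,-x)$ reverses the sign of the $k$th covariance and preserves the others, so absolute values do not change $I_n$. The construction of Komlós for absolute covariances, mentioned without details in [1, footnote 2], therefore already refutes the conjecture. Here is an explicit instance.

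*Example—A Biased Start:* Arrange that $M_3=\min\{X_1,X_2\}$. Let $M_4$ be $M_3$ or $\max\{M_3,X_3\}$, each with probability $1/2$. The covariances of $M_4$ with $X_1,X_2,X_3$ are
$$\tfrac12\left(\tfrac12,\tfrac12,0\right)+\tfrac12\left(\tfrac14,\tfrac14,\tfrac34\right)=\left(\tfrac38,\tfrac38,\tfrac38\right).$$
At each epoch $k\ge4$, overwrite the memory with probability $3/(3k-1)$. This multiplies the earlier covariances by $(3k-4)/(3k-1)$, so by induction all $k$ covariances equal $3/(3k-1)$. Hence $I_n\ge3/(3n-1)>1/n$ for $n\ge3$.

Finally, [1] asks about inputs with other distributions. Let the $X_k$ be independent, with mean zero and values in $[-1,1]$. Writing $g_k(m,x)=Ef_k(m,x)$, the computation in Assertion 1 becomes
$$c_k=\sum_{m=\pm1}E\left[g_k(m,X_k)\left(\frac{mc_{k-1}}2+\epsilon_kX_k\,P\{M_k=m\}\right)\right].$$
Convexity gives $E|a+bX_k|\le\frac12(|a+b|+|a-b|)$, so (1) and the bound $2/n$ remain valid. Harmonic updates give the covariances $E(X_k^2)/n$. After centering and scaling, it follows that the maximin covariance is $\Theta(1/n)$ for all bounded, nonconstant i.i.d. inputs, including asymmetric Bernoulli trials.

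## References

[1] S. S. Venkatesh and J. Franklin, "How much information can one bit of memory retain about a Bernoulli sequence?" *IEEE Trans. Inform. Theory*, vol. 37, 1991.

[2] J. Komlós, L. Rejtő, and G. Tusnády, "Learning with finite memory," preprint, as cited in [1].

[3] T. Steinke, S. Vadhan, and A. Wan, "Pseudorandomness and Fourier growth bounds for width 3 branching programs," arXiv:1405.7028, 2014.

[4] J. G. Klotz, R. Heckel, and S. Schober, "Bounds on the average sensitivity of nested canalizing functions," arXiv:1209.6277v4, 2013.

[5] R. O'Donnell and R. A. Servedio, "Learning monotone decision trees in polynomial time," *SIAM J. Comput.*, vol. 37, pp. 827–844, 2007.

[6] J. S. Vitter, "Random sampling with a reservoir," *ACM Trans. Math. Software*, vol. 11, pp. 37–57, 1985.
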